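\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumitem,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\ins}[1]{\mathsf{#1}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Walk}{\mathrm{Walk}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\setlist[enumerate]{label=\roman*)}

\title{Approximation properties of recurrent ResNets\\ for Kolmogorov PDEs: one block suffices}
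\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baggenstos and Salimova proved that residual neural networks (ResNets) overcome the curse of dimensionality for Kolmogorov partial differential equations (PDEs) with constant diffusion and Lipschitz drift. Their networks store a Brownian increment for every time step of every Monte Carlo sample. In this article we show that a single residual block with one hidden layer, applied polynomially many times, suffices. If the data of the PDE are approximated by feedforward networks with $\mathfrak P$ parameters, then in dimension $d$ and for accuracy $\eps$ the block has at most $2\mathfrak P+d^2+cd\ln^3(3d/\eps)$ non-zero parameters. For exactly representable data the number of parameters is therefore polylogarithmic in $1/\eps$ instead of polynomial. The result holds for every continuous non-affine activation function, in the uniform norm on the unit cube, and for semilinear equations. Each additional parameter is described by $O(\ln(3d/\eps))$ bits. We also show that the resulting exponent of $1/\eps$ is optimal in terms of description length, and that ResNets without shared weights cannot achieve the polylogarithmic bound unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
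\end{abstract}

\tableofcontents

\section*{Notation}
\addcontentsline{toc}{section}{Notation}

\begin{notation}[Norms and matrices]
We write $\norm{\cdot}$, $\norm{\cdot}_\infty$, and $\norm{\cdot}_F$ for the Euclidean, maximum, and Frobenius norms, and $\mathrm I$ for an identity matrix. The number of non-zero entries of a vector, a matrix, or a tuple of these is denoted by $\nnz(\cdot)$. The componentwise application of $a\colon\R\to\R$ is denoted by $\mathcal M_a$.
\end{notation}

\begin{notation}[Constants]
The letter $c$ stands for a number in $[1,\infty)$ which may change from line to line. Unless stated otherwise, it depends only on $a,T,\kappa,\lambda$ from Setting~\ref{setting} and, in Section~\ref{sec:main}, on the other constants fixed in the statement at hand. It never depends on $d,\eps,\delta$, or $R$.
\end{notation}

\section{Introduction}

Residual neural networks (ResNets), introduced by He et al.\ \cite{He}, update their state in the same way as a time-stepping scheme does. Baggenstos and Salimova \cite{BS} used this to approximate solutions of linear Kolmogorov partial differential equations (PDEs) with constant diffusion and Lipschitz drift. They assume that the drift and the initial condition are approximated to accuracy $\delta$ by feedforward neural networks (FNNs) with $\kappa d^\kappa\delta^{-\kappa}$ parameters. Their proof then gives ResNets with $L^p$-error $\eps$ and $cd^c\eps^{-\kappa-6}$ parameters. Among the problems they leave open are the analysis of recurrent ResNets, in which one block is used repeatedly (cf.\ \cite{AN,QWX}), and the search for optimal complexity bounds.

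In this article, in Theorem~\ref{main} below, we show that the solution is approximated by polynomially many iterations of a single map
\[
z\mapsto \Gamma z+W_2\,\mathcal M_a(W_1z+B_1)+B_2 .
\]
Let $\gamma>0$, and let $\mathfrak P$ be the number of parameters of FNNs which approximate the data to accuracy $\eps^{1+\gamma}/(cd^c)$. Then this map and its initial state together have at most
\begin{equation}\label{intro}
2\mathfrak P+d^2+cd\ln^3(3d/\eps)
\end{equation}
non-zero parameters. The first two terms pay for the data and the diffusion matrix. Solving the PDE costs only the last term, which is almost linear in $d$ and polylogarithmic in $1/\eps$. Under the hypotheses of \cite{BS} we obtain $cd^c\eps^{-\kappa-\gamma}$ parameters for every $\gamma>0$. For data which are exactly representable, the number of parameters grows at most like $\ln^3(1/\eps)$. We allow a Lipschitz nonlinearity in the PDE and every continuous non-affine activation function. The error is uniform on $[-1,1]^d$, and for bounded or uniformly continuous activation functions it is uniform on $\R^d$ up to a polynomial weight.

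The bound \eqref{intro} counts the shared block once. The unrolled network is a ResNet of polynomial complexity in the sense of \cite{BS}, and we do not claim a better exponent for it. Proposition~\ref{hard} shows that the unrolled network cannot have a polylogarithmic description unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For FNNs, polynomial bounds for these equations are due to Jentzen et al.\ \cite{JSW}. There are similar results for semilinear heat equations \cite{HJKN}, for semilinear equations with non-constant diffusion \cite{CHW}, for $L^p$- and space-time errors \cite{AJKKP,AJKP}, and for the heat equation in the uniform norm \cite{GGJKS}. For ResNets, Mukhammadiev and Salimova \cite{MS} treat semilinear heat equations and obtain $cd^{4+\gamma}\eps^{-3-\gamma}$ parameters for a class of ridge-sum initial conditions. Neufeld and Nguyen \cite{NN} add gradient-dependent nonlinearities. In all of these works a Monte Carlo sample is written into the weights, so the bounds are powers of $1/\eps$ even for exactly representable data. Identifying equal weights does not change this, since the sampled increments are distinct.

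Shared weights have been studied in other settings. Zhang et al.\ \cite{ZLZ} approximate Lipschitz functions by iterating a block of fixed size, with a number of iterations exponential in $d$. Schaeffer \cite{Sch} uses looped networks for solution operators of semilinear PDEs, with an exponent of $1/\eps$ that grows with $d$. Siegelmann and Sontag \cite{SS94} showed that one real weight of a recurrent network can encode a whole family of circuits. A parameter count is therefore only meaningful together with a bound on the precision. In our networks, every parameter not taken from the data is described by $O(\ln(3d/\eps))$ bits.

Our proof has three ingredients. First, we write a multilevel Picard approximation \cite{HJKNW} as a program which stores only $O(d\ln(3d/\eps))$ real numbers. Like the networks in \cite{MS}, it adds the samples one by one to accumulators, and like the algorithms in \cite{GHMR}, it uses random bits. Second, we show that the program is stable under rounding. It is then a finite automaton, and Nisan's generator \cite{Nisan} replaces all its random bits by a short seed. This way of using the generator is known from streaming algorithms, see Indyk \cite{Indyk}. Third, we let one residual block execute the program and the generator. Recurrent networks are known to simulate Turing machines for a suitable activation function \cite{SS95}. Here the block must also switch operations on real numbers on and off, with an activation function that is merely continuous. We build a switch which is exact when off and has relative error $1/2$ when on, and we use the shortcut to correct this error geometrically. The correction of crude components by feedback is reminiscent of \cite{DDGV}.

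Section~\ref{sec:fnn} contains the required facts on FNNs, and Section~\ref{sec:res} shows how recurrent ResNets execute programs. In Section~\ref{sec:mc} we analyze the Monte Carlo program. Section~\ref{sec:main} contains the main result, its corollaries, and the lower bounds. Section~\ref{sec:conc} discusses what remains open.

\section{Feedforward neural networks (FNNs)}\label{sec:fnn}

We use the definition of FNNs from \cite{BS,JSW}.

\begin{definition}[FNNs and their realizations]
An FNN of depth $L\in\N$ is a tuple $\theta=((W_1,B_1),\dots,(W_L,B_L))$ with $W_k\in\R^{l_k\times l_{k-1}}$ and $B_k\in\R^{l_k}$. It is \emph{shallow} if $L=2$. Its number of parameters and its number of units are
\[
\mathcal P(\theta)=\sum_{k=1}^Ll_k(l_{k-1}+1),\qquad \mathcal U(\theta)=\sum_{k=1}^Ll_k\le\tfrac12\mathcal P(\theta).
\]
For $a\in C(\R,\R)$ its realization is $(\mathcal R_a\theta)(x_0)=W_Lx_{L-1}+B_L$, where $x_k=\mathcal M_a(W_kx_{k-1}+B_k)$ for $0<k<L$.
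\end{definition}

We say that $a$ has \emph{bounded increments} if $\sup_{t\in\R}\abs{a(t+b)-a(t)}<\infty$ for every $b\in\R$. Bounded functions and uniformly continuous functions have this property. Examples are ReLU, leaky ReLU, softplus, GELU, and all sigmoidal functions.

The next lemma provides exact logic gates and an inexact switch.

\begin{lemma}\label{gates}
Let $a\in C(\R,\R)$ be non-affine. Then
\begin{enumerate}
\item every function $\{0,1\}^2\to\{0,1\}$ is the restriction of the realization of a shallow FNN, and
\item there is a realization $G\colon\R^2\to\R$ of a shallow FNN such that
\begin{equation}\label{switch}
G(0,y)=0\quad(y\in\R),\qquad \abs{G(1,y)-y}\le\tfrac12\quad(\abs y\le1),
\end{equation}
and such that $G(1,\cdot)$ is bounded if $a$ has bounded increments.
\end{enumerate}
\end{lemma}

\begin{proof}
A continuous function whose second differences all vanish is affine. Hence there are $b,t_0\in\R$ such that $\Delta(t):=a(t+b)-a(t)$ satisfies $\Delta(t_0+b)\ne\Delta(t_0)$. For $s,s'\in\{0,1\}$ we have
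\[
a(t_0+bs+bs')-a(t_0+bs)-a(t_0+bs')+a(t_0)=ss'\,[\Delta(t_0+b)-\Delta(t_0)].
\]
Thus $ss'$, and with it $s$ and $s'$, are realized on $\{0,1\}^2$ by shallow FNNs. Every function on $\{0,1\}^2$ is a linear combination of $1,s,s',ss'$. This proves i).

Since $\Delta$ is continuous and not constant, there are a smooth compactly supported $\varrho$ and $t_*\in\R$ such that $F=\Delta*\varrho$ satisfies $F'(t_*)\neq0$. For small $\omega>0$ the function $y\mapsto[F(t_*+\omega y)-F(t_*)]/[\omega F'(t_*)]$ differs from $y$ by at most $1/4$ on $[-1,1]$. Riemann sums for the convolution converge locally uniformly. So there is a finite sum $\sum_i\alpha_i\Delta(t_i+\omega_iy)$, with $\omega_i\in\{0,\omega\}$, which differs from $y$ by at most $1/2$ on $[-1,1]$. The function
\[
G(s,y)=\sum_i\alpha_i\,[a(t_i+\omega_iy+bs)-a(t_i+\omega_iy)]
\]
has the properties in ii).
\end{proof}

\section{Recurrent residual networks (ResNets)}\label{sec:res}

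We first recall the ResNets of \cite[Definitions 3.1 and 3.2]{BS} and then single out those which repeat one block.

\begin{definition}[ResNets]
A ResNet is a tuple $\Theta=(\Gamma_1,\theta_1,\dots,\Gamma_n,\theta_n)$, where $\Gamma_i\in\R^{d_i\times d_{i-1}}$ and $\theta_i$ is an FNN with input dimension $d_{i-1}$ and output dimension $d_i$. Its complexity is $\mathscr P(\Theta)=\sum_i(\mathcal P(\theta_i)+d_id_{i-1})$. Its realization is $(\mathscr R_a\Theta)(x_0)=x_n$, where $x_i=\Gamma_ix_{i-1}+(\mathcal R_a\theta_i)(x_{i-1})$.
\end{definition}

\begin{definition}[Recurrent ResNets]
A recurrent ResNet with input dimension $d$ is a triple $\Xi=(\Gamma,\theta,z_0)$, where $D>d$, $\Gamma\in\R^{D\times D}$, $z_0\in\R^{D-d}$, and $\theta$ is a shallow FNN with layer sizes $(D,l_1,D)$. Its size is
\[
\mathscr S(\Xi)=\max\{D,\ l_1,\ \nnz(\Gamma,\theta,z_0)\}.
\]
For $N\in\N$ and $x\in\R^d$, we apply the map $z\mapsto\Gamma z+(\mathcal R_a\theta)(z)$ to the vector $(x,z_0)$ a total of $N$ times, and denote the last coordinate of the result by $(\mathscr R^N_a\Xi)(x)$.
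\end{definition}

After adding one affine block at each end, $\mathscr R_a^N\Xi$ is the realization of a ResNet of complexity at most $5(N+2)\mathscr S(\Xi)^2$. If a shallow FNN realizes the identity on $\R$, as for ReLU, leaky ReLU, and softplus, then $(\Gamma-\mathrm I)z$ can be moved into $\theta$. In that case one may take $\Gamma=\mathrm I$ at the cost of a constant factor in the size.

Next we describe the programs which recurrent ResNets will execute. Their control flow does not depend on the real input.

\begin{definition}[Register machines]
A register machine has a memory $y\in\R^{\mathfrak m}$ with $\mathfrak m>d$, and finitely many \emph{subroutines}. A subroutine is a vector-valued function of a fixed set of coordinates of $y$. We write $\Phi(y)$ for the concatenation of their values. An \emph{instruction} is a map $y\mapsto Q(y,\Phi(y),1)$, where $Q$ is a matrix with at most three non-zero entries in each row.

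Let $\rho\ge0$. A \emph{$\rho$-run} of a word of instructions $Q_1,\dots,Q_I$ from $x\in\R^d$ is a sequence $y^0=(x,0),y^1,\dots,y^I$ with
\[
\norm{y^i-Q_i(y^{i-1},\Phi(y^{i-1}),1)}_\infty\le\rho,\qquad 1\le i\le I.
\]
Its \emph{output} is coordinate $d+1$ of $y^I$. The $0$-run is called the \emph{exact run}.

A \emph{controller} is a deterministic one-tape Turing machine, some of whose non-halting states are labeled by names of instructions. Whenever it is in such a state, it \emph{emits} that instruction.
\end{definition}

\begin{proposition}\label{compile}
Let $a\in C(\R,\R)$ be non-affine and let $\mathsf T$ be a controller. There are $c\ge1$ and a finite set $\mathfrak A\subset\R$, depending only on $a$ and $\mathsf T$, with the following property.

Consider a register machine with one instruction for each label of $\mathsf T$, whose subroutines are realized by FNNs $\phi^1,\dots,\phi^k$ of depth at most $L$. Suppose that $\mathsf T$, on some input, uses at most $S$ cells and halts within $\mathfrak t\geq 1$ steps. Let $r\ge1\ge\rho$ be integer powers of two, $J=\log_2(8r/\rho)$, and $\mathcal K\subseteq\R^d$. Suppose that all $\rho$-runs of the emitted word from points of $\mathcal K$ stay in $[-r,r]^{\mathfrak m}$. Then there is a recurrent ResNet $\Xi$ such that
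\begin{enumerate}
\item $\mathscr S(\Xi)\le\sum_{j=1}^k(\nnz(\phi^j)+\mathcal U(\phi^j))+c(\mathfrak mJ+S+\ln L)$,
\item for $x\in\mathcal K$ and $N\ge c\,\mathfrak t(S+J+L)^c$, the number $(\mathscr R_a^N\Xi)(x)$ is within $\rho$ of the output of some $\rho$-run of the emitted word from $x$,
\item every non-zero parameter of $\Xi$ is a parameter of some $\phi^j$, or has the form $\mathfrak a\,2^iq$, where $\mathfrak a\in\mathfrak A$, $i\in\mathbb Z\cap[-J,J]$, and $q$ is $1$ or an entry of an instruction,
\item if $a$ has bounded increments, then $\abs{(\mathscr R_a^N\Xi)(x)}\le cr$ for all $x\in\R^d$ and $N\in\N$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first slow the controller down. Before each step of $\mathsf T$, the modified machine runs through a binary counter with $\lceil\log_2(2J+L+1)\rceil$ digits, in unlabeled states. When $\mathsf T$ halts, it does so once more, emits a new label $\ins{out}$, and halts. The modified machine depends only on $\mathsf T$, since the counter is part of its input. It uses $S'\le c(S+J+\ln L)$ cells and at most $c\,\mathfrak t(S+J+L)^c$ steps. Each emission is preceded by at least $2J+L+1$ steps without an emission. We regard the halting configuration as stationary.

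The state of $\Xi$ consists of a coordinate which stays equal to $1$ and of the three groups described below. All coordinates are updated simultaneously. Each update is a linear function of the state plus the realization of a shallow FNN, so together they form one residual block.

\emph{The controller.} A configuration is a string of $S'$ cells between two constant end markers. Each cell holds a tape symbol and, at the position of the head, the machine state. The next content of a cell is determined by the cell and its two neighbors. Encode each cell and each end marker by the indicator bits of its possible contents. Each new bit is then a disjunction of conjunctions of old bits. One step is therefore computed by a layered circuit of constant depth $q_0$ with at most $cS'$ gates, each of which is a binary AND, a binary OR, a copy, or the constant $0$.

We give each gate one coordinate and update it by Lemma~\ref{gates}~i). The first layer reads from the last layer. Initially the last layer holds the initial configuration and the other layers are zero. All gates map zeros to zero. Hence the last layer holds the $t$-th configuration at time $q_0t$, and is zero at times not divisible by $q_0$.

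For each label $Q$, consider the sum of those bits of the last layer which indicate a state labeled $Q$. It equals $1$ at the times when $Q$ is emitted and $0$ otherwise. Using the matrix $\Gamma$, we write this sum into a coordinate $s_{Q,1}$, and we write $s_{Q,j}$ into $s_{Q,j+1}$ for $j<2J$. These coordinates start at zero. After an emission of $Q$, the bits $s_{Q,1},\dots,s_{Q,2J}$ are thus equal to $1$ one after the other. At any time at most one of all the bits $s_{Q,j}$ is non-zero.

\emph{The subroutines.} Each unit of each $\phi^j$ gets one coordinate. The coordinates of hidden layer $i$ are replaced by $\mathcal M_a(W_iz+B_i)$, where $z$ consists of the coordinates of the preceding layer, or of the memory if $i=1$. The output layer is replaced by the corresponding affine function, using $\Gamma$ and the output bias. If the memory $y$ has been constant for $L$ iterations, the output layers $\hat\Phi$ equal $\Phi(y)$. They keep this value as long as $y$ does not change.

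\emph{The memory.} We store $y$, a second vector $y'\in\R^{\mathfrak m}$, and a last coordinate $o$. They start at $(x,0)$, $0$, and $0$. Put $r_j=2^{3-j}r$, so that $r_1=4r$ and $r_{J+1}=\rho/2$. With $G$ from Lemma~\ref{gates} and $Q$ ranging over the instructions, the updates are
\begin{align*}
y_i'&\leftarrow y_i'+\sum_Q\sum_{j=1}^Jr_j\,G\Big(s_{Q,j},\frac{(Q(y,\hat\Phi,1))_i-y_i'}{r_j}\Big),\\
y_i&\leftarrow y_i+\sum_Q\sum_{j=1}^Jr_j\,G\Big(s_{Q,J+j},\frac{y_i'-y_i}{r_j}\Big),\\
o&\leftarrow o+\sum_{j=1}^Jr_j\,G\Big(s_{\ins{out},j},\frac{y_{d+1}-o}{r_j}\Big).
\end{align*}
By \eqref{switch}, a summand whose control bit is $0$ vanishes, whatever its second argument is. Moreover,
\begin{equation}\label{halve}
\abs{\zeta-z}\le r_j\quad\Longrightarrow\quad\abs*{\zeta-z-r_jG\big(1,(\zeta-z)/r_j\big)}\le r_{j+1}.
\end{equation}

We claim that the values of $y$ between instructions form a $\rho$-run, and that $\norm{y'}_\infty\le2r$ at those times. Assume this up to an emission of $Q$. Because of the waiting period, $\hat\Phi=\Phi(y)$. The target $\zeta=Q(y,\Phi(y),1)$ belongs to a $\rho$-run, so $\norm\zeta_\infty\le r$ and $\norm{\zeta-y'}_\infty\le r_1$. During the first $J$ stages $y$ is constant, and \eqref{halve} brings $y'$ within $\rho/2$ of $\zeta$. In particular $\norm{y'}_\infty\le 2r$ and $\norm{y'-y}_\infty\le r_1$. During the next $J$ stages $y'$ is constant, and $y$ comes within $\rho/2$ of $y'$. This proves the claim.

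In the same way, the emission of $\ins{out}$ brings $o$ within $\rho/2$ of $y_{d+1}$, and $o$ never changes afterwards. This proves ii). For arbitrary $x\in\R^d$ we have $\abs o\le\sum_jr_j\sup\abs{G(1,\cdot)}$, which gives iv). The three groups contribute at most $c(S'+J)$, $\sum_j(\nnz(\phi^j)+\mathcal U(\phi^j))$, and $c\,\mathfrak mJ$ to each of the three quantities in $\mathscr S(\Xi)$. This proves i), and iii) is read off from the updates.
\end{proof}

\section{Monte Carlo approximations with small memory}\label{sec:mc}

In this section we construct a randomized program for a register machine. We estimate its error, prove that it is stable, and recall the generator which will supply its random bits.

\begin{setting}\label{setting}
Let $a\in C(\R,\R)$, $T,\kappa\in(0,\infty)$, $\lambda\in[1,\infty)$, and put $\iota=\max\{\kappa,1\}$ and $\beta=\max\{2\kappa+1,\lambda\kappa\}$. For every $d\in\N$ let $\sigma_d\in\R^{d\times d}$, $g_d\colon\R^d\to\R$, $\mu_d\colon\R^d\to\R^d$, and $f_d\colon\R\to\R$ satisfy, for all $x,y\in\R^d$ and $v,v'\in\R$,
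\begin{gather*}
\norm{\sigma_d}_F^2\le2\kappa d^\kappa,\qquad\abs{g_d(x)}\le\kappa d^\kappa(1+\norm x^\kappa),\\
\abs{g_d(x)-g_d(y)}\le\kappa d^\kappa(1+\norm x^\kappa+\norm y^\kappa)\norm{x-y},\\
\norm{\mu_d(x)-\mu_d(y)}\le\kappa\norm{x-y},\qquad\abs{f_d(v)-f_d(v')}\le\kappa\abs{v-v'}.
\end{gather*}
For $\delta\in[0,1]$ we call $(\tilde g,\tilde\mu,\tilde f)$ a \emph{$\delta$-approximation} of the data if, for all $x$ and $v$,
\begin{gather*}
\abs{g_d(x)-\tilde g(x)}+\norm{\mu_d(x)-\tilde\mu(x)}\le\delta\kappa d^\kappa(1+\norm x^\kappa),\qquad\norm{\tilde\mu(x)}\le\kappa(d^\kappa+\norm x),\\
\abs{f_d(v)-\tilde f(v)}\le\delta\kappa d^\kappa(1+\abs v^\lambda),\qquad\abs{\tilde f(v)}\le\kappa(d^\kappa+\abs v).
\end{gather*}
For $d\in\N$ and $\delta\in(0,1]$ let $\phi^{0,d}_\delta,\phi^{1,d}_\delta,\phi^{2,d}_\delta$ be FNNs whose realizations form a $\delta$-approximation, and put $\mathfrak P_{d,\delta}=\sum_{i=0}^2\mathcal P(\phi_\delta^{i,d})$. Let $u_d\in C([0,T]\times\R^d,\R)$ be the at most polynomially growing viscosity solution of
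\begin{equation}\label{pde}
\partial_tu_d=\langle\nabla_xu_d,\mu_d\rangle+\tfrac12\operatorname{Trace}\big(\sigma_d\sigma_d^\top\operatorname{Hess}_xu_d\big)+f_d(u_d),\qquad u_d(0,\cdot)=g_d.
\end{equation}
\end{setting}

Letting $\delta\to0$ shows that the data themselves form a $0$-approximation. The hypotheses of \cite[Setting 4.1]{BS} imply those above with $\sigma_d=\sqrt{2A_d}$, $f_d=0$, and $\lambda=1$. There the local Lipschitz bound is imposed on the networks, and it passes to $g_d$ as $\delta\to0$.

We now fix $d$ and drop it from the notation for the data and the solution. Let $X_t^x=x+\int_0^t\mu(X_s^x)\,ds+\sigma W_t$ for a standard Brownian motion $W$, and let $P_tv(x)=\E[v(X_t^x)]$. By \cite[Theorem 1.1]{BHJ}, equation \eqref{pde} has exactly one continuous, at most polynomially growing viscosity solution, and it satisfies
\begin{equation}\label{mild}
u(t)=P_tg+\int_0^tP_{t-s}f(u(s))\,ds.
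\end{equation}

Let $K\ge4$ be a power of $4$ and $h=T/K$. Let $\xi^1,\xi^2,\dots$ be independent and uniform on $\{-1,1\}^d$, and let
\[
Y_0^x=x,\qquad Y_{k+1}^x=Y_k^x+h\mu(Y_k^x)+\sqrt h\,\sigma\xi^{k+1}.
\]
We write $\Pi^kv(x)=\E[v(Y_k^x)]$ and define
\begin{equation}\label{discrete}
U_k=\Pi^kg+h\sum_{j=0}^{k-1}\Pi^{k-j}f(U_j),\qquad0\le k\le K.
\end{equation}
Finally, put $b_d=1+\kappa d^\kappa+\norm\sigma_F$ and $w(x)=b_d+\norm x$, and set
\[
\norm v_{(q)}=\sup_x\frac{\abs{v(x)}}{w(x)^q},\qquad[v]=\sup_{x\ne y}\frac{\abs{v(x)-v(y)}}{(w(x)+w(y))^\kappa\norm{x-y}}.
\]
The inequalities of Gronwall, Doob, and Khintchine--Kahane have constants independent of $d$. They give, for $q\ge0$, $t\le T$, and $k\le K$,
\begin{equation}\label{moments}
\E[w(X_t^x)^q]+\E[w(Y_k^x)^q]\le c_qw(x)^q,
\end{equation}
where $c_q$ depends only on $q,\kappa,T$. Hence $P_t$ and $\Pi^k$ have norm at most $c_q$ with respect to $\norm\cdot_{(q)}$.

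\begin{lemma}[Time discretization]\label{time}
For $t\le T$ and $k\le K$ we have
\[
\norm{u(t)}_{(\kappa)}+[u(t)]+\norm{U_k}_{(\kappa)}\le cd^c,\qquad\norm{u(T)-U_K}_{(\kappa+1)}\le cd^cK^{-1/4}.
\]
\end{lemma}

\begin{proof}
Since $\norm{X_t^x-X_t^y}\le e^{\kappa T}\norm{x-y}$, \eqref{moments} yields $[P_tv]\le c[v]$. The Picard iterates for \eqref{mild}, started at $0$, converge pointwise to $u$, because $\sup_t\norm{u(t)}_{(q)}<\infty$ for some $q$. By induction, each iterate $v$ satisfies $\norm{v(t)}_{(\kappa)}+[v(t)]\le cd^ce^{ct}$ with the same constants, and hence so does $u$. The bound on $U_k$ follows from the discrete Gronwall inequality.

We couple $X$ and $Y$ by the Skorokhod embedding. Let $\tau_k^i$ be the successive times at which the coordinate $W^i$ has moved by $\sqrt h$. Then we may take $\sqrt h(\xi^1+\dots+\xi^k)=(W^i_{\tau_k^i})_{i\le d}$. The time $\tau_k^i$ has mean $kh$ and variance $2kh^2/3$, so It\^o's isometry gives
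\[
\E\big[\abs{W^i_{\tau^i_k}-W^i_{kh}}^2\big]=\E\big[\abs{\tau_k^i-kh}\big]\le TK^{-1/2}.
\]
These differences are centered and independent for different $i$. After multiplication by $\sigma$, the vector of differences therefore has $L^2$-norm at most $cb_dK^{-1/4}$. We also have $\norm{X_t^x-X_s^x}_{L^2}\le c\abs{t-s}^{1/2}w(x)$. Gronwall's inequality now shows that $\norm{X^x_t-Y^x_k}_{L^2}\le cK^{-1/4}w(x)$ whenever $\abs{t-kh}\le h$. For such $t$ and $k$, the Cauchy--Schwarz inequality and \eqref{moments} yield
\begin{equation}\label{consist}
\norm{P_tv-\Pi^kv}_{(\kappa+1)}\le cK^{-1/4}[v].
\end{equation}

For $s\in[jh,(j+1)h]$ we have $u(s)=P_{s-jh}u(jh)+\int_{jh}^sP_{s-t}f(u(t))\,dt$. Thus \eqref{consist} with $k=0$ gives $\norm{u(s)-u(jh)}_{(\kappa+1)}\le cd^cK^{-1/4}$. Using \eqref{consist} again, we obtain for $j<k$
\[
\norm{P_{kh-s}f(u(s))-\Pi^{k-j}f(u(jh))}_{(\kappa+1)}\le cd^cK^{-1/4}.
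\]
So the functions $u(kh)$ satisfy \eqref{discrete} up to an error $cd^cK^{-1/4}$ in $\norm\cdot_{(\kappa+1)}$. The discrete Gronwall inequality completes the proof.
\end{proof}

We approximate $U_K$ by a discrete-time version of the multilevel Picard scheme of \cite{HJKNW}, evaluated with a stack.

\begin{definition}[The program]\label{program}
Let $n,n'\in\N$, let $M\ge16$ be a power of two, and put $H=M^{n'}$. The memory is $(p_1,v_1,\dots,p_{n+2},v_{n+2},\xi)$ with $p_i,\xi\in\R^d$ and $v_i\in\R$. We call the pairs $(p_i,v_i)$ \emph{frames}. The subroutines are $g(p_1)$, $\mu(p_1)$, $f(v_1)$, and $\sigma\xi$. There are ten instructions, which leave the coordinates not mentioned unchanged:
\begin{center}
\begin{tabular}{ll}
$\ins{push}$: & move frame $i$ to place $i+1$ for $i\le n+1$; the first frame becomes $(p_1,0)$,\\
$\ins{pop}$: & move frame $i+1$ to place $i$ for $i\le n+1$; the last frame becomes $0$,\\
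$\ins{noise}_\pm$: & $\xi\leftarrow(\pm1,\xi_1,\dots,\xi_{d-1})$,\\
$\ins{step}$: & $p_1\leftarrow p_1+h\mu(p_1)+\sqrt h\,\sigma\xi$,\\
$\ins{add}_g$: & $v_2\leftarrow v_2+g(p_1)$,\\
$\ins{add}_\pm$: & $(v_1,v_2)\leftarrow(0,\,v_2\pm Tf(v_1))$,\\
$\ins{add}$: & $v_2\leftarrow v_2+v_1$,\\
$\ins{scale}$: & $v_1\leftarrow v_1/M$.
\end{tabular}
\end{center}
The program reads a sequence of bits, each at most once, and emits a word of instructions as follows.
\begin{tabbing}
\quad\=\qquad\=\qquad\=\qquad\=\qquad\=\kill
\>$\Walk(k)$:\\
\>\>repeat $k$ times: \{read $d$ bits, emitting $\ins{noise}_\pm$ for each; $\ins{step}$\}.\\[3pt]
\>$\Eval(m,k)$:\\
\>\>for $l=0,\dots,m-1$:\\
\>\>\>repeat $M^{m-l}$ times:\\
\>\>\>\>if $l=0$: \{$\ins{push}$; $\Walk(k)$; $\ins{add}_g$; $\ins{pop}$\};\\
\>\>\>\>read $\log_2K$ bits as a number $j\in\{0,\dots,K-1\}$;\\
\>\>\>\>if $j<k$:\\
\>\>\>\>\>$\ins{push}$; $\Walk(k-j)$; $\Eval(l,j)$; $\ins{add}_+$;\\
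\>\>\>\>\>if $l\ge1$: \{$\Eval(l-1,j)$; $\ins{add}_-$\};\\
\>\>\>\>\>$\ins{pop}$;\\
\>\>\>$\ins{scale}$.\\[3pt]
\>Main program:\\
\>\>repeat $H$ times: \{$\ins{push}$; $\Eval(n,K)$; $\ins{add}$; $\ins{pop}$\};\\
\>\>repeat $n'$ times: $\ins{scale}$.
\end{tabbing}
\end{definition}

The emitted word does not depend on the memory, and at most $n+2$ frames are in use at any time. In the exact run, $\Eval(m,k)$ is always called with $v_1=0$. It restores $p_1$ and the other frames in use, and leaves a value $V_m(k,p_1)$ in $v_1$. The terms of level $l$ are scaled $m-l$ times. Hence $V_0=0$, and for $m\ge1$
\begin{equation}\label{mlp}
\begin{split}
V_m(k,x)={}&\frac1{M^m}\sum g(Y_k^x)\\
&+\sum_{l=0}^{m-1}\frac1{M^{m-l}}\sum T\,\mathbf 1_{j<k}\big[f(V_l(j,Y^x_{k-j}))-\mathbf 1_{l\ge1}f(V_{l-1}(j,Y^x_{k-j}))\big].
\end{split}
\end{equation}
The unindexed sums have $M^m$ and $M^{m-l}$ terms, respectively. Every term, and every recursive call within a term, uses its own bits. The output $\bar V(x)$ of the exact run from $x$ is the average of $H$ values $V_n(K,x)$.

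Let $I_m$ be the maximal number of instructions emitted plus bits read by $\Eval(m,\cdot)$, with $I_{-1}=I_0=0$. Then $I_m\le\sum_{l<m}M^{m-l}(cdK+I_l+I_{l-1})$, and induction gives $I_m\le cdK(4M)^m$. For the whole program this number is therefore at most
\begin{equation}\label{length}
I:=cdKH(4M)^n.
\end{equation}
The constants $c$ in this section do not depend on $K,M,n,n'$. The next proof follows the usual analysis of multilevel Picard approximations.

\begin{lemma}[Mean square error]\label{mse}
If the bits are independent and uniform, then
\[
\norm{V_n(K,x)-U_K(x)}_{L^2}\le cd^ce^{cM}\big(2/\sqrt M\big)^nw(x)^\kappa,\qquad x\in\R^d.
\]
\end{lemma}

\begin{proof}
For $\vartheta>0$ let
\[
E_m=\max_{k\le K}\sup_xe^{-\vartheta kh}w(x)^{-\kappa}\norm{V_m(k,x)-U_k(x)}_{L^2}.
\]
Fix $k$ and $x$. With $j$ uniform on $\{0,\dots,K-1\}$, put
\[
Z_l=T\mathbf 1_{j<k}\big[f(V_l(j,Y^x_{k-j}))-f(U_j(Y^x_{k-j}))\big].
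\]
Conditioning on $(j,Y^x_{k-j})$ and using \eqref{moments} gives
\[
\norm{Z_l}_{L^2}\le cE_lw(x)^\kappa\Big(h\sum_{i<k}e^{2\vartheta ih}\Big)^{1/2}\le c_1\vartheta^{-1/2}E_l\,e^{\vartheta kh}w(x)^\kappa,
\]
where $c_1$ depends only on $\kappa$ and $T$.

The expectations in \eqref{mlp} telescope, so $\E[V_m(k,x)]-U_k(x)=\E[Z_{m-1}]$. The terms in \eqref{mlp} are independent. Those involving $g$ and those with $l=0$ have $L^2$-norm at most $cd^cw(x)^\kappa$. Those with $l\ge1$ have $L^2$-norm at most $\norm{Z_l}_{L^2}+\norm{Z_{l-1}}_{L^2}$. Adding the bias and the standard deviations yields
\[
E_m\le cd^cM^{-m/2}+2c_1\vartheta^{-1/2}\sum_{l<m}M^{-(m-1-l)/2}E_l.
\]
This also holds for $m=0$, by Lemma~\ref{time}. With $\vartheta=4c_1^2M$ it becomes $M^{m/2}E_m\le cd^c+\sum_{l<m}M^{l/2}E_l$. Hence $M^{m/2}E_m\le cd^c2^m$.
\end{proof}

For $\Lambda\ge1$ we call a bit sequence \emph{$\Lambda$-regular} if, within every call of $\Walk$, all partial sums of the sign vectors have maximum norm at most $\Lambda\sqrt K$. Every sequence is $\sqrt K$-regular. The next lemma involves no probability, so it applies to pseudorandom bits as well.

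\begin{lemma}[Pathwise stability]\label{stable}
There is a number $A=c(dn)^c(1+2\kappa T)^{(\lambda+1)n}$ with the following property. Let the bits be $\Lambda$-regular, and let
\[
\tau\in(0,1],\qquad\delta\in[0,\tau],\qquad\norm{x-x'}\le\tau,\qquad0\le\rho\le\frac{\tau}{db_dI^2}.
\]
Consider a $\rho$-run from $x'$ in which $(g,\mu,f)$ is replaced by a $\delta$-approximation. Then
\begin{enumerate}
\item its output and all values returned by $\Eval$ have modulus at most $A(\Lambda w(x))^\kappa$,
\item its memory always has maximum norm at most $AI(\Lambda w(x))^\iota$,
\item its output differs from $\bar V(x)$ by at most $A\tau(\Lambda w(x))^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Omega=\Lambda w(x)\ge1$, and write $C$ for numbers of the form $c(dn)^c$. We compare the run with the exact run from $x$ which uses the true data and the same bits. Quantities of the perturbed run carry a tilde.

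A position in a frame in use arises from the starting point through at most $n$ walks, with $k\le K$ steps in total. Let $p_{(i)}$ and $\tilde p_{(i)}$ be the positions at which these steps were made. Then
\[
p=x+h\sum_{i<k}\mu(p_{(i)})+\zeta,\qquad\tilde p=x+h\sum_{i<k}\tilde\mu(\tilde p_{(i)})+\zeta+e.
\]
By regularity, the common noise term satisfies $\norm\zeta\le n\sqrt{dT}\,b_d\Lambda$. The vector $e$ collects $x'-x$, the perturbations of the position, and the effect of the perturbations of $\xi$. Therefore
\[
\norm e\le\tau+I\sqrt d\,\rho+I\sqrt h\,b_d\sqrt d\,I\rho\le c\tau.
\]
The same representation holds for all the intermediate positions. The linear growth of $\mu$ and $\tilde\mu$ and the discrete Gronwall inequality give $w(p)+w(\tilde p)\le C\Omega$. Consequently $\norm{\mu(p)-\tilde\mu(\tilde p)}\le\kappa\norm{p-\tilde p}+C\tau\Omega^\kappa$, and a second application gives $\norm{p-\tilde p}\le C\tau\Omega^\kappa$. It follows that
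\[
\abs{g(p)}+\abs{\tilde g(\tilde p)}\le C\Omega^\kappa,\qquad\abs{g(p)-\tilde g(\tilde p)}\le C\tau\Omega^{2\kappa}.
\]

Let $S_m$ be the largest modulus, in either run, of a value returned by a call $\Eval(m,\cdot)$. Let $D_m$ be the largest difference between corresponding values of the two runs. In the perturbed run, \eqref{mlp} holds for the perturbed quantities up to an additive error of at most $I\rho\le\tau$. Each level below $m$ occurs in at most two averages in \eqref{mlp}. Hence, for $m\le n$,
\begin{align*}
S_m&\le C\Omega^\kappa+2\kappa T\sum_{l<m}S_l,\\
D_m&\le C\tau\Omega^{2\kappa}+2T\sum_{l<m}\big[\kappa D_l+\tau\kappa d^\kappa(1+S_l^\lambda)\big].
\end{align*}
The first inequality gives $S_m\le C(1+2\kappa T)^m\Omega^\kappa$. The second then gives $D_n\le C\tau(1+2\kappa T)^{(\lambda+1)n}\Omega^\beta$. The output is an average of values of level $n$, up to an error of at most $\tau$. This proves i) and iii).

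Each $v_i$ in use is, up to an error of at most $\tau$, a sum of at most $I$ terms of modulus at most $C(1+2\kappa T)^n\Omega^\kappa$. The entries of $\xi$ and of the unused frames have modulus at most $2$. Together with the bound on the positions, this proves ii).
\end{proof}

The last lemma of this section is due to Nisan \cite{Nisan}. We include a version of his proof to fix the constants.

\begin{lemma}[Nisan's generator]\label{nisan}
For $k,m\in\N$ there is a map from seeds of at most $4km$ bits to $\{0,1\}^{2^k}$ with the following property. For every deterministic finite automaton with $\mathfrak s$ states, the probabilities of accepting a uniform string in $\{0,1\}^{2^k}$ and of accepting the image of a uniform seed differ by at most $2^k\mathfrak s^22^{-m/2}$. One fixed Turing machine computes any prescribed bit of the image in space $O(km)$ and in time polynomial in $km$.
\end{lemma}

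\begin{proof}
The seed consists of $y\in\mathbb F_2^m$ and affine maps $\chi_1,\dots,\chi_k$ of $\mathbb F_2^m$ whose matrices are Toeplitz. For a uniform seed, the values of $\chi_j$ at two distinct points are independent and uniform. Let $\mathsf G_0(y)$ be the first bit of $y$, and let $\mathsf G_j(y)$ be the concatenation of $\mathsf G_{j-1}(y)$ and $\mathsf G_{j-1}(\chi_j(y))$. The image of the seed is $\mathsf G_k(y)$. To compute one of its bits, one applies to $y$ the maps selected by the binary digits of the index. This gives the bounds on time and space.

Let $\mathsf P_j(p,q)$ be the fraction of all $y$ for which $\mathsf G_j(y)$ leads the automaton from state $p$ to state $q$. Given $\chi_1,\dots,\chi_{j-1}$, this is an average of $2^m$ pairwise independent indicators, and its expectation is $\mathsf P_{j-1}^2(p,q)$. In the maximal row sum norm we therefore have $\E[\norm{\mathsf P_j-\mathsf P_{j-1}^2}]\le\mathfrak s^22^{-m/2}$. Stochastic matrices satisfy $\norm{\mathsf P^2-\mathsf Q^2}\le2\norm{\mathsf P-\mathsf Q}$. By induction, $\E[\norm{\mathsf P_k-\mathsf P_0^{2^k}}]\le(2^k-1)\mathfrak s^22^{-m/2}$, which proves the claim.
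\end{proof}

\section{Recurrent ResNet approximations for Kolmogorov PDEs}\label{sec:main}

The following theorem is our main result. It makes no assumption on the sizes $\mathfrak P_{d,\delta}$ of the data networks.

\begin{theorem}\label{main}
Assume Setting~\ref{setting}, let $a$ be non-affine, and let $\gamma>0$. Then there are $c\ge1$ and a finite set $\mathfrak A\subset\R$ with the following property. Let $d\in\N$, $\eps\in(0,1]$, $R\in[1,\infty)$, and
\[
\ell=\ln(3dR/\eps),\qquad0<\delta\le c^{-1}(d\ell)^{-c}\eps^{1+\gamma}.
\]
Then there is a recurrent ResNet $\Xi$ with
\begin{equation}\label{size}
\mathscr S(\Xi)\le2\mathfrak P_{d,\delta}+\nnz(\sigma_d)+cd\ell^3
\end{equation}
such that, for all $N\ge c(d\ell\,\mathfrak P_{d,\delta}/\eps)^c$ and all $x\in\R^d$ with $\norm x\le R$,
\begin{equation}\label{error}
\abs{u_d(T,x)-(\mathscr R_a^N\Xi)(x)}\le\eps(1+\norm x^\beta).
\end{equation}
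Every non-zero parameter of $\Xi$ is a parameter of one of the FNNs $\phi_\delta^{i,d}$, an entry of $\sigma_d$, or a number $\mathfrak a2^j$ with $\mathfrak a\in\mathfrak A$, $j\in\mathbb Z$, and $\abs j\le c\ell$.

If $a$ has bounded increments, the same holds with $R=\infty$ and $\ell=\ln(3d/\eps)$.
\end{theorem}

\begin{proof}
The proof consists of the following steps.
\begin{enumerate}
\item We choose the parameters so that, with uniform bits, the program is accurate on a fine net of the ball.
\item We round the memory and replace the uniform bits by the image of one short seed.
\item We pass from the net to the ball, and from the data to the FNNs.
\item We construct the recurrent ResNet and bound its size.
\item We treat the case $R=\infty$.
\end{enumerate}

\textbf{Step i):} Put $\eta=\eps/(8(4b_d)^\beta)$. Fix a power of two $M\ge16$ with
\[
(\sqrt M/2)^\gamma\ge(1+2\kappa T)^{\lambda+1}.
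\]
It depends only on $\gamma,\kappa,\lambda,T$, so from now on $c$ may depend on it. Choose $K$ and $n$ minimal such that the factors $cd^cK^{-1/4}$ in Lemma~\ref{time} and $cd^ce^{cM}(2/\sqrt M)^n$ in Lemma~\ref{mse} are at most $\eta$. For uniform bits we then have
\begin{equation}\label{bias}
\abs{\E[V_n(K,x)]-u(T,x)}\le2\eta w(x)^\beta.
\end{equation}
By minimality, $(\sqrt M/2)^n\le cd^c/\eps$. Hence the number $A$ of Lemma~\ref{stable} and the parameters satisfy
\[
K\le c(d/\eps)^c,\qquad n\le c\ln(3d/\eps),\qquad A\le c(d\ell)^c\eps^{-\gamma}.
\]
By Lemma~\ref{time}, we may enlarge the constant in $A$ so that
\begin{equation}\label{ulip}
\abs{u(T,x)-u(T,x')}\le A\norm{x-x'}w(x)^\beta\qquad\text{whenever }\norm{x-x'}\le1.
\end{equation}

Let $\tau_0=\eta/(AK^{\beta/2})$. Let $\mathcal G$ be a subset of the closed ball of radius $R$ which is $\tau_0$-dense in it and satisfies $\abs{\mathcal G}\le(3R/\tau_0)^d\le e^{cd\ell}$. Choose $n'\in\N$ minimal with
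\[
H=M^{n'}\ge2A^2K^\kappa\eta^{-2}\ln(8\abs{\mathcal G}/\eps).
\]
The $H$ values averaged in $\bar V(x)$ are independent copies of $V_n(K,x)$. By Lemma~\ref{stable}~i) with $\Lambda=\sqrt K$, they are bounded by $AK^{\kappa/2}w(x)^\kappa$. Hoeffding's inequality and \eqref{bias} give
\begin{equation}\label{hoeff}
\mathbb P\big(\abs{\bar V(x)-u(T,x)}>3\eta w(x)^\beta\big)\le\frac\eps{4\abs{\mathcal G}},\qquad x\in\mathcal G.
\end{equation}

By \eqref{length} we have $I\le c(d\ell/\eps)^c$. Put
\[
\Lambda=\min\big\{\sqrt K,\sqrt{2\ln(8dI/\eps)}\big\}\le c\sqrt\ell.
\]
A simple random walk leaves $[-\Lambda\sqrt K,\Lambda\sqrt K]$ within $K$ steps with probability at most $2e^{-\Lambda^2/2}$, and it cannot do so if $\Lambda=\sqrt K$. There are at most $I$ calls of $\Walk$, each with $d$ coordinates. So uniform bits are $\Lambda$-regular with probability at least $1-\eps/4$.

\textbf{Step ii):} Let $\rho$ be the largest integer power of two with $\rho\le\tau_0/(db_dI^2)$, and let $r$ be the smallest one with $r\ge AI(\sqrt K(b_d+R))^\iota$. Then
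\begin{equation}\label{range}
r\le c(d\ell/\eps)^cR^\iota,\qquad\log_2(8r/\rho)\le c\ell.
\end{equation}
For $x\in\mathcal G$, run the program from $x$ with the true data, and round the memory to $\rho\mathbb Z^{\mathfrak m}$ after every instruction. Here $\mathfrak m=(n+2)(d+1)+d\le cd\ell$. Call the output $\hat V(x)$. This is a $\rho$-run, and every bit sequence is $\sqrt K$-regular. Lemma~\ref{stable} with $\tau=\tau_0$ therefore shows that, for every bit sequence, the memory stays in $[-r,r]^{\mathfrak m}$ and
\begin{equation}\label{round}
\abs{\hat V(x)-\bar V(x)}\le\eta w(x)^\beta.
\end{equation}

The control state of the program consists of the current lines, arguments, and counters of at most $n+3$ nested calls. It is described by $c\ell^2$ bits. The rounded memory is described by $c\,\mathfrak m\ell\le cd\ell^2$ bits. For fixed $x$, the control state and the rounded memory at the times when a bit is read are the states of a deterministic automaton. We add the final states, which ignore further bits. Thus the event
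\[
\mathcal B_x=\big\{\abs{\hat V(x)-u(T,x)}>4\eta w(x)^\beta\big\}
\]
is decided by an automaton with at most $e^{cd\ell^2}$ states. The same holds for the event $\mathcal B$ that the bits are not $\Lambda$-regular. To decide it, one stores the control state, the current partial sum, and one flag. By Step~i) and \eqref{round}, the probabilities of these $\abs{\mathcal G}+1$ events under uniform bits sum to at most $\eps/2$.

We apply Lemma~\ref{nisan} with $k=\lceil\log_2I\rceil\le c\ell$, and with $m\le cd\ell^2$ so large that its error bound is at most $\eps/(4(\abs{\mathcal G}+1))$. The seed has at most $cd\ell^3$ bits. With probability at least $1-3\eps/4>0$, its image lies in none of the events. We fix such a seed for the rest of the proof. Its image is $\Lambda$-regular, and by \eqref{round}
\begin{equation}\label{net}
\abs{\bar V(x)-u(T,x)}\le5\eta w(x)^\beta,\qquad x\in\mathcal G.
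\end{equation}

\textbf{Step iii):} Put $\tau_1=\eta/(A\Lambda^\beta)\in[\tau_0,1]$. Then $\tau_1\ge c^{-1}(d\ell)^{-c}\eps^{1+\gamma}$. If the constant in the theorem is large enough, we therefore have $\delta\le\tau_1$. From now on the subroutines are the realizations of $\phi_\delta^{0,d},\phi_\delta^{1,d},\phi_\delta^{2,d}$ and of the FNN $((\sigma_d,0))$ of depth one.

Let $\norm{x'}\le R$, and choose $x\in\mathcal G$ with $\norm{x-x'}\le\tau_0$. By Lemma~\ref{stable} with $\tau=\tau_1$, every $\rho$-run from $x'$ stays in $[-r,r]^{\mathfrak m}$, and its output $\tilde V$ is within $\eta w(x)^\beta$ of $\bar V(x)$. We combine this with \eqref{net}, \eqref{ulip}, and $\rho\le\eta$. Since $w(x)\le2w(x')\le4b_d\max\{1,\norm{x'}\}$, we obtain
\begin{equation}\label{final}
\abs{\tilde V-u(T,x')}+\rho\le8\eta w(x)^\beta\le\eps(1+\norm{x'}^\beta).
\end{equation}

\textbf{Step iv):} There is one fixed controller which, given $d,K,M,n,n',k,m$ in binary and the seed, follows Definition~\ref{program} and emits the corresponding word. It stores the control state and the index of the next bit, and computes that bit as in Lemma~\ref{nisan}. It needs $S\le cd\ell^3$ cells and $\mathfrak t\le cI(d\ell)^c$ steps.

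We apply Proposition~\ref{compile} to this controller, with $\mathcal K$ the ball of radius $R$. We have $J\le c\ell$ by \eqref{range}, and we may take $L=\mathfrak P_{d,\delta}$. Part ii) and \eqref{final} give \eqref{error}. Part i) gives
\[
\mathscr S(\Xi)\le\tfrac32\mathfrak P_{d,\delta}+\nnz(\sigma_d)+d+c\big(d\ell^2+d\ell^3+\ln\mathfrak P_{d,\delta}\big).
\]
The function $t\mapsto c\ln t-t/2$ is bounded above, so \eqref{size} follows. Each non-zero entry of an instruction is one of $\pm1,\pm T,\sqrt T$ times $2^j$ with $\abs j\le c\ell$. Part iii) thus gives the assertion on the parameters.

\textbf{Step v):} Let $a$ have bounded increments. We take $R=(3d/\eps)^{c'}$, so that $\ell=(1+c')\ln(3d/\eps)$. For $\norm x>R$, Lemma~\ref{time}, Proposition~\ref{compile}~iv), and \eqref{range} yield
\begin{equation}\label{tail}
\abs{u(T,x)}+\abs{(\mathscr R_a^N\Xi)(x)}\le c(d\ell/\eps)^c\norm x^\iota\le c(d\ell/\eps)^cR^{\iota-\beta}\norm x^\beta.
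\end{equation}
Here $c$ does not depend on $c'$, and $\beta>\iota$. So there is a constant $c'$, independent of $d$ and $\eps$, for which the right-hand side is at most $\eps\norm x^\beta$. Then \eqref{error} holds on all of $\R^d$.
\end{proof}

Apart from the seed, the network is given explicitly in terms of the data networks. The seed enters only the initial state $z_0$, and a uniformly chosen seed works with probability at least $1-\eps$.

\begin{corollary}\label{rates}
Assume Setting~\ref{setting} and let $a$ be non-affine. In each of the following two cases there are $c\ge1$ and recurrent ResNets $\Xi_{d,\eps}$, $d\in\N$, $\eps\in(0,1]$, of the stated size such that
\[
\sup_{x\in[-1,1]^d}\abs{u_d(T,x)-(\mathscr R_a^N\Xi_{d,\eps})(x)}\le\eps\qquad\text{for all }N\ge cd^c\eps^{-c}.
\]
\begin{enumerate}
\item If $\alpha,\alpha',\gamma>0$ and $\mathfrak P_{d,\delta}\le\alpha'd^{\alpha'}\delta^{-\alpha}$ for all $d,\delta$, then $\mathscr S(\Xi_{d,\eps})\le cd^c\eps^{-\alpha-\gamma}$.
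\item If $\alpha'>0$ and $\mathfrak P_{d,\delta}\le\alpha'(d\ln(3/\delta))^{\alpha'}$ for all $d,\delta$, then $\mathscr S(\Xi_{d,\eps})\le c(d\ln(3/\eps))^c$.
\end{enumerate}
Suppose in addition that $a$ has bounded increments, that $p,\eta\in(0,\infty)$, and that $\nu_d$ are probability measures with $\int\norm x^{p\beta}\,\nu_d(dx)\le\eta d^\eta$. Then the networks can be chosen such that also
\begin{equation}\label{lp}
\Big[\int_{\R^d}\abs{u_d(T,x)-(\mathscr R_a^N\Xi_{d,\eps})(x)}^p\,\nu_d(dx)\Big]^{1/p}<\eps.
\end{equation}
\end{corollary}

\begin{proof}
The supremum of $1+\norm x^\beta$ on $[-1,1]^d$ and its $L^p(\nu_d)$-norm are at most $cd^c$. We apply Theorem~\ref{main} with accuracy $\eps/(2cd^c)$ and the largest admissible $\delta$. We take $R=\infty$ if $a$ has bounded increments, and $R=\sqrt d$ otherwise. In case i) we use $\gamma/(2\alpha)$ in place of $\gamma$ and absorb the logarithms in $cd^c\eps^{-\gamma/2}$. In case ii) we use $\gamma=1$.
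\end{proof}

Case i) with $\alpha=\kappa$ is the hypothesis of \cite[Proposition 4.2]{BS}. For measures with unbounded support we have assumed bounded increments, which \cite{BS} does not need. Steps i)--iii) above use no property of $a$, however. They give the following statement for ordinary ResNets, which after integration contains \cite[Proposition 4.2 and Corollary 4.3]{BS} in full.

\begin{corollary}
Assume Setting~\ref{setting}, and let $\mathfrak P_{d,\delta}\le\alpha(d/\delta)^\alpha$ for some $\alpha>0$ and all $d,\delta$. Then there are $c\geq 1$ and ResNets $\Theta_{d,\eps}$ with $\mathscr P(\Theta_{d,\eps})\le cd^c\eps^{-c}$ and
\[
\abs{u_d(T,x)-(\mathscr R_a\Theta_{d,\eps})(x)}\le\eps(1+\norm x^\beta),\qquad d\in\N,\ \eps\in(0,1],\ x\in\R^d.
\]
\end{corollary}

\begin{proof}
We carry out Steps i)--iii) with $\gamma=1$, $\delta=\tau_1$, and $R=(3d/\eps)^{c'}$. Each instruction involves at most one of the three data networks. It is therefore exactly one residual block, of complexity at most $c\,\mathfrak m^2\mathfrak P_{d,\delta}$. We compose these blocks along the emitted word and add an affine block at each end. The resulting ResNet realizes the output of the exact run with the data networks. For $\norm x\le R$ the claim follows from \eqref{final}. For every $x$, Lemma~\ref{stable}~i) bounds the output by $A(\Lambda w(x))^\kappa$. For $\norm x>R$ we can thus argue as in \eqref{tail}.
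\end{proof}

We end with two lower bounds, both for linear heat equations. The first is a standard metric entropy argument. A \emph{code} assigns a function on $[-1,1]^d$ to every $d\in\N$ and every finite bit string.

\begin{proposition}\label{entropy}
Let $a$ be the ReLU, $T=1$, $\alpha>0$, and fix a code. There are data as in Corollary~\ref{rates}~i), whose FNNs and matrices $\sigma_d$ have dyadic entries with $O(d)$ bits, with the following property. For $d\ge\lceil\alpha\rceil$ and $\eps=2^{-d-2}$, every string whose function is within $\eps$ of $u_d(1,\cdot)$ on $[-1,1]^d$ has length at least $\lfloor(4\eps)^{-\alpha}\rfloor$.
\end{proposition}

For these data, the networks of Corollary~\ref{rates}~i) and a sufficient number of iterations are described by $cd^c\eps^{-\alpha-\gamma}$ bits. Since $d\le\log_2(1/\eps)$ in the proposition, no bound $cd^c\eps^{-\alpha_0}$ with $\alpha_0<\alpha$ is possible.

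\begin{proof}
Let $s=\lceil\alpha\rceil$, $\mu_d=0$, $f_d=0$, and $\sigma_d=2^{-d-s-3}\,\mathrm I$. For $d<s$ put $g_d=0$. For $d\ge s$ let $b=2^{-d}$ and $m=\lfloor b^{-\alpha}\rfloor$, and choose distinct points $x^1,\dots,x^m\in(2b\mathbb Z\cap[-1,1])^s$. For $\omega\in\{0,1\}^m$ put
\[
g^\omega(x)=\sum_{i=1}^m\omega_i\,a\Big(b-\sum_{j=1}^s\abs{x_j-x^i_j}\Big).
\]
The summands are positive on disjoint sets. Hence $0\le g^\omega\le b$, and $g^\omega$ is $\sqrt s$-Lipschitz. A ReLU FNN which carries $x_1,\dots,x_s$ and a partial sum through $O(m)$ layers of width $O(s)$ realizes $g^\omega$ with at most $c(d+m)$ dyadic parameters. We use it for $\delta<b$ and the zero network for $\delta\ge b$. Then Setting~\ref{setting} holds with a $\kappa$ depending only on $s$, and $\mathfrak P_{d,\delta}\le cd^2\delta^{-\alpha}$.

The solution at time $1$ differs from $g^\omega$ by at most $s2^{-d-s-3}\le b/8$. The $2^m$ solutions are thus at mutual distance at least $3b/4$ on $[-1,1]^d$, and no function is within $\eps=b/4$ of two of them. There are fewer than $2^m$ strings of length less than $m$. We let $g_d=g^\omega$ for an $\omega$ whose solution none of these strings approximates.
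\end{proof}

The second bound indicates that shared weights are essential in Corollary~\ref{rates}~ii).

\begin{proposition}\label{hard}
Let $a$ be the ReLU and $T=1$. There are data as in Setting~\ref{setting}, with $\mu_d=0$, $f_d=0$, $\sigma_d=\mathrm I/d$, and $\mathfrak P_{d,\delta}\le cd^c$, with the following property. Suppose that $u_d(1,\cdot)$ can be approximated within $\eps$ on $[-1,1]^d$, for all $d$ and $\eps$, by ResNets with rational parameters whose complexity $\mathscr P$ and bit length are polynomial in $d$ and $\ln(3/\eps)$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{proposition}

\begin{proof}
Put $g_d=0$ unless $d=k+8k^3$ for some $k\in\N$. In that case write $x=(y,z)$, where $y\in\R^k$ and $z$ is indexed by the ordered triples $C$ of literals in $k$ Boolean variables. Give the $i$-th positive literal the value $a(dy_i)$ and the $i$-th negative literal the value $a(-dy_i)$. Let $s_C(y)$ be the sum of the values of the literals in $C$. With $\chi(t)=a(3t-1)-a(3t-2)$ define
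\[
g_d(y,z)=a\Big(1-\sum_Ca\big(\chi(z_C)-s_C(y)\big)\Big)\in[0,1].
\]
This function is realized by an FNN of polynomial size with integer parameters, and its Lipschitz constant is polynomial in $d$.

Let $z$ be the indicator vector of the clauses of a 3-CNF formula. We have $u_d(1,(0,z))=\E[g_d((0,z)+W_1/d)]$. Outside an event of probability at most $2de^{-d^2/18}$, the noise changes none of the values $\chi(z_C)$. For large $k$ this probability is at most $8^{-k}/4$.

Suppose that these values are unchanged. If the formula is unsatisfiable, the assignment given by the signs of $y$ violates some clause $C$. Then $s_C(y)=0$ and $g_d=0$. If the formula is satisfiable, then $g_d=1$ whenever all the numbers $dy_i$ have modulus at least $1$ and the signs of a satisfying assignment. This event has probability at least $8^{-k}$. Hence $u_d(1,(0,z))$ is at most $8^{-k}/4$ in the first case and at least $3\cdot8^{-k}/4$ in the second.

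An approximation with $\eps=8^{-k-1}$ therefore decides satisfiability. A ReLU ResNet with rational parameters can be evaluated exactly at $(0,z)$ in time polynomial in the length of its description. That description serves as advice of polynomial length.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that one shallow residual block, iterated polynomially many times, approximates solutions of semilinear Kolmogorov PDEs with constant diffusion and Lipschitz drift in the uniform norm. Beyond the cost of the data, the block needs $O(d\ln^3(3d/\eps))$ parameters of logarithmic bit length. The Monte Carlo sample, which earlier constructions store in the weights, is regenerated from a short seed. The shortcut serves as a feedback loop, and this is why continuity and non-affinity of the activation function are enough.

The result concerns the number of parameters. It says nothing about training by gradient descent, and we have not optimized the number of iterations or the power of the logarithm. The networks are evaluated in exact arithmetic. The memory tolerates polynomially small perturbations by Lemma~\ref{stable}, but we make no such claim for the logic gates.

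Constant diffusion is essential in our proof of Lemma~\ref{stable}, since multiplicative noise can amplify perturbations strongly along exceptional paths. It would be interesting to extend Theorem~\ref{main} to state-dependent diffusion as in \cite{CHW} and to gradient-dependent nonlinearities as in \cite{NN}.

\end{document}
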